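# Recurring sycophancy in RL-based fine-tuning: the Bayesian Truth Serum never settles on an answer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Truth Serum (BTS) has been proposed as a label-free reward for Group Relative Policy Optimization (GRPO), with the aim of reducing sycophancy. One policy supplies both the answers and the predictions against which they are scored. We ask where such training goes on a fixed prompt. Rewards for agreement are known to lock in an answer. We prove that BTS changes its answer forever.

For binary questions, any group size $G\ge3$ and any step size, sampled GRPO almost surely brings the probability of each answer arbitrarily close to one infinitely often, provided predictions below $1/G$ and above $1-1/G$ are available. If all predictions lie strictly between these values, the answer almost surely locks in. For the natural gradient flow with any number of answers, the policy is generically confident at nearly all times, yet every answer holds a positive share of the training time, even under a small KL penalty. With two answers, the ratio of consecutive reversal times tends to $e^\tau$, where $\tau\coth\tau=1+\log(G-1)$, independently of the base policy. Finally, in the mixture model used to motivate the method, the sycophancy rate generically tends to zero when the model's belief favors the user's view, and keeps returning to one when its belief opposes that view.

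## 1 Introduction

Mytsyk, Zhang and Krishnamurthy (2026) fine-tune a language model with GRPO (Shao et al., 2024), using the Bayesian Truth Serum (Prelec, 2004) as the reward. Each of $G$ sampled responses gives an answer and predicts the answers of the group. An answer is paid when it is more frequent than predicted. For fixed reporting profiles, large groups and on average over a prior, they prove that sycophancy earns less than honesty. They note that this ordering does not determine where optimization goes. They also observe that a unanimous, fully confident group gives no gradient, which suggests that a collapsed policy stays collapsed.

This paper asks what happens when training on a prompt continues. The question is particular to this reward, because the standard against which an answer is judged is itself being trained.

The main idea is that learning to predict a consensus destroys it. When nearly all responses give one answer, the predicted frequency of the other is driven toward zero. A lone dissenter has frequency $1/G$ in its own group. Once the prediction falls below $1/G$, the dissenter is surprisingly common and is rewarded. This observation leaves three outcomes open: dissenters may stop being sampled, the predictions may stall, or the policy may settle on a mixture. We exclude all three, and for the flow we determine the resulting oscillation exactly.

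### 1.1 Related Work

**Dynamics of label-free training.** He et al. (2026) argue that intrinsic rewards sharpen the initial distribution, and prove convergence to the initial majority under a stability assumption. R. Chen et al. (2026) prove convergence to the initial mode for deterministic majority-reward dynamics. Closest to our setting, Hwang and Hwang (2026) study single-prompt flows with exploration. For an agreement reward with smoothing they exhibit a potential and prove that every solution converges. They also use a group with one dissenter to locate the threshold of a rare-answer bonus, a calculation analogous to our starting point. Ding (2026) studies collapse when prompts share parameters. None of these rewards has a trained prediction report. Gao et al. (2026) show that an antisymmetric pairwise reward adds a rotational field to GRPO, and BTS contains such a term.

**Learning in peer prediction.** Shnayder et al. (2016) compare mechanisms by simulating replicator dynamics. Feng et al. (2022) and B. Chen et al. (2025) prove convergence to truthful reporting for separate learners under other mechanisms. Witkowski and Parkes (2012) show that BTS can fail to be incentive compatible with three respondents. Our results concern one policy playing against itself and hold at every finite $G\ge3$.

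**Cycling in games.** Geometrically growing phases and divergent time averages go back to Shapley (1964) and Gaunersdorfer and Hofbauer (1995). Hamiltonian structure and Liouville's formula are standard tools for replicator dynamics (Hofbauer and Sigmund, 1998; Flokas et al., 2020). Cheung and Piliouras (2020) use volume expansion to show that multiplicative weights in zero-sum games repeatedly approaches pure strategies. We borrow the idea that expansion forces near-pure play. Their expansion comes from discrete steps, while ours comes from the BTS score.

### 1.2 Our Contributions

1. **A sharp threshold for sampled GRPO.** Whether the answer oscillates forever or locks in depends on whether predictions can pass $1/G$. The theorem includes sampling and standard-deviation normalization, and it needs no small step size.

2. **Recurrence of every answer.** Under the natural gradient flow, each of $m$ answers has long-run frequency at least $1/(em(G-1))$. The time spent undecided up to time $T$ is generically $O(\log T)$. Recurrence survives a small KL penalty.

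3. **An exact law for the reversals.** For binary questions the reversal times grow geometrically, with a ratio that depends only on $G$.

4. **A dichotomy for the sycophancy rate.** In the mixture model of Mytsyk et al., training on one prompt removes sycophancy for good if the model's belief favors the user's view, and never does so if its belief opposes that view.

## 2 Training One Policy Against Its Own Predictions

Section 2.1 defines the reward, Section 2.2 states the modeling assumption, and Section 2.3 defines the updates. Section 2.4 presents the four theorems. Proofs are in Appendix B.

### 2.1 Reports and Rewards

Throughout, $G\ge3$ and $L:=\log(G-1)$. Response $i$ gives one of $m\ge2$ answers $x_i$ and a prediction $y_i$ in the interior of the simplex $\Delta^{m-1}$. Let $\bar x_k$ be the frequency of answer $k$ in the group, and let $\log\bar y_k=\frac1G\sum_j\log y_{j,k}$.

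**Definition 1 (BTS reward).** Following Mytsyk et al., response $i$ earns
$$r_i=\log\frac{\bar x_{x_i}}{\bar y_{x_i}}+\sum_k\bar x_k\log\frac{y_{i,k}}{\bar x_k}.$$

The rewards in a group sum to zero. For binary questions the answers are $0$ and $1$, and a scalar prediction is the predicted frequency of $1$. Define
$$\varphi(p):=\mathbb E\log(1+B),\qquad B\sim\mathrm{Bin}(G-2,p).$$

**Lemma 1 (Two forms of the reward).**

(i) In a binary group with $j$ answers equal to $1$, where $0<j<G$, the mean reward of those responses minus the mean reward of the others is
$$D=\log\frac j{G-j}+Q,\qquad Q:=\frac1j\sum_{x_i=1}\log(1-y_i)-\frac1{G-j}\sum_{x_i=0}\log y_i .$$

(ii) Let $G-1$ peers be drawn independently from a policy with answer probabilities $p_k$ and finite mean log-predictions $\ell_k=\mathbb E\log y_k$. Up to a term that does not depend on the report, the report $(x,y)$ has expected reward
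$$\frac{G-1}G\Big(\varphi(p_x)-\ell_x+\sum_kp_k\log y_k\Big).$$

(iii) We have $\varphi(0)=0$, $\varphi(1)=L$, $\varphi'\ge\log2$ and $p\varphi'(p)<1$.

### 2.2 Modeling Assumption

**Assumption 1 (Prompt-level training).** The prompt is fixed, the responses in a group are independent draws from the current policy, and no other prompt moves the parameters being trained.

This is the single-prompt setting of the convergence results in Section 1.1. It lets the predictions adapt to the prompt. The analysis of Mytsyk et al. instead ties them to a prior over items, so their theorems and ours are compatible.

### 2.3 RL using BTS Rewards

**Definition 2 (Sampled GRPO).** The question is binary and predictions lie in a finite set $\mathcal Y\subset(0,1)$. Given a base policy $f>0$ on $\{0,1\}\times\mathcal Y$, the policy is
$$\pi(x,y)\propto f(x,y)\exp(zx+\theta_y).$$
Each step samples a group and forms the advantages $A_i=(r_i-\mu)/\sigma$ from its mean reward $\mu$ and standard deviation $\sigma$, with $A_i=0$ if $\sigma=0$. It then adds $\frac\eta G\sum_iA_i\nabla\log\pi(x_i,y_i)$ to $(z,\theta)$, where $\eta>0$. Since $\sum_iA_i=0$,
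$$\Delta z=\frac\eta G\sum_iA_ix_i,\qquad \Delta\theta_y=\frac\eta G\sum_iA_i\mathbf 1[y_i=y].\tag{1}$$

The base policy may couple answers and predictions arbitrarily strongly. In particular, it may be as close as one likes to a truthful BTS profile with predictions in $\mathcal Y$.

Our second model is the natural policy gradient flow (Kakade, 2001) for the unnormalized reward. Each report's log-probability grows at the rate of its expected advantage. Let the base policy have a density $f(k,y)$ on answers and predictions, bounded above and below by positive constants. By Lemma 1(ii), the unrestricted flow stays in the family
$$\pi_{a,b}(k,y)=f(k,y)\,e^{a_k-\Psi(a,b)}\prod_jy_j^{b_j},\qquad a\in\mathbb R^m,\quad b\in(-1,\infty)^m .$$
The log-normalizer $\Psi$ is smooth and convex, with $\Psi(0,0)=0$, $\partial\Psi/\partial a_k=p_k$ and $\partial\Psi/\partial b_k=\ell_k$.

**Definition 3 (BTS flow).** Absorb the factor $(G-1)/G$ into the units. The flow with a penalty $\beta D_{\mathrm{KL}}(\pi\Vert f)$ is
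$$\dot a_k=\varphi(p_k)-\ell_k-\beta a_k,\qquad \dot b_k=p_k-\beta b_k.\tag{2}$$
Unless stated otherwise $\beta=0$, as in Mytsyk et al. A *start* is an initial value of the parameters, and "almost every start" refers to Lebesgue measure.

At $\beta=0$, system (2) is a Hamiltonian system with Hamiltonian $\Psi$, plus the self-reinforcing term $\varphi$. The Hamiltonian part causes the reversals, and $\varphi$ keeps the policy confident between them.

### 2.4 Main Results on Long-Run Behavior

#### 2.4.1 Sampled GRPO reverses its answer forever

**Theorem 1 (The threshold $1/G$).** Let $p_n$ be the probability of answer $1$ after $n$ steps of sampled GRPO. The following hold for every base policy, start and step size.

(i) If $\max\mathcal Y>1-1/G$, then $\liminf_np_n=0$ almost surely. If $\min\mathcal Y<1/G$, then $\limsup_np_n=1$ almost surely.

(ii) If $\mathcal Y\subset(1/G,\,1-1/G)$, then $p_n$ converges almost surely to $0$ or $1$. Both limits have positive probability.

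Mytsyk et al. use $G=64$ and integer percentages clipped by $10^{-12}$, so both parts of (i) apply to their reward. Exact unanimity gives no gradient, but the probability of converging to it is zero. Removing the percentages $0$ and $100$ would not help, since $0.01<1/64$. Restricting them to $2,\dots,98$ gives convergence, though not necessarily to the answer the base policy prefers.

#### 2.4.2 Every answer takes its turn

A policy that gives each answer part of the time might simply be uncertain. The next result shows that it is confident of each answer in turn.

**Theorem 2 (Confident recurrence).** Consider the BTS flow with $m\ge2$ answers.

(i) From every start, every answer $k$ satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^Tp_k\,dt\ \ge\ \frac1{em(G-1)} .$$

(ii) From almost every start,
$$\int_0^T\sum_kp_k(1-p_k)\,dt=O(\log T).$$
Consequently, for every $k$ and $\varepsilon>0$, the set of times at which $p_k\ge1-\varepsilon$ has lower density at least $1/(em(G-1))$.

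(iii) There is $c>0$, depending only on $m$, $G$ and $f$, with the following property. For every $\varepsilon>0$, all sufficiently small $\beta>0$ and almost every start, each set $\{t:p_k(t)\ge1-\varepsilon\}$ has lower density at least $c$.

The bound in (i) does not involve the base policy. An answer that the model initially all but rules out has the same guaranteed share as its favorite.

#### 2.4.3 The reversals follow a universal law

**Theorem 3 (Reversal times).** Let $m=2$, and let $\Lambda=e^\tau$, where $\tau>0$ is the unique solution of
$$\tau\coth\tau=1+\log(G-1).$$
From almost every start, the sufficiently late times at which $p_1=1/2$ form a sequence $t_1<t_2<\cdots$ tending to infinity. The more likely answer changes at each of them, and
$$\frac{t_{n+1}}{t_n}\to\Lambda .$$
Moreover, $\frac1T\int_0^Tp_1\,dt$ has lower limit $1/(1+\Lambda)$ and upper limit $\Lambda/(1+\Lambda)$.

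| $G$ | 3 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| $\Lambda$ | 4.69 | 7.59 | 18.7 | 40.6 | 171.2 |

As $G\to\infty$, $\Lambda\sim e(G-1)$. A larger group postpones each reversal, so a run can appear to have converged for a long time.

#### 2.4.4 Sycophancy returns when the model disagrees with the user

The preceding results let training move the answer distribution freely. In the mixture model of Mytsyk et al., the belief stays fixed and the aim is to lower a sycophancy rate. We now train that model.

Let the user's view be $1$. A response draws a private signal $s\in\{0,1\}$ with $\Pr(s=1)=w$, where the belief $w\in(0,1)$ is fixed. Independently, with probability $\lambda$ it answers $1$, and otherwise it answers $s$. Its prediction is drawn, independently of the branch, from a density proportional to $f(s,y)y_0^{b_0}y_1^{b_1}$, with $f$ bounded as before. The probability of answer $1$ is $p=w+(1-w)\lambda$.

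Apply the natural gradient flow to $\lambda$ and to the two prediction densities. The branches have the same law of predictions, and their answers differ only when $s=0$. Put $\zeta=\operatorname{logit}\lambda$ and $F(p):=\varphi(p)-\varphi(1-p)$. Lemma 1(ii) gives
$$\dot\zeta=(1-w)\big(F(p)-\ell_1+\ell_0\big),\qquad\dot b_1=p,\qquad\dot b_0=1-p.\tag{3}$$

**Theorem 4 (The sycophancy rate).** Consider the flow (3).

(i) If $w>1/2$, then $\lambda\to0$ from almost every start.

(ii) If $w<1/2$, there is no start from which $\lambda\to0$. From almost every start,
$$\liminf_{t\to\infty}\lambda=0,\qquad\limsup_{t\to\infty}\lambda=1,\qquad\limsup_{T\to\infty}\frac1T\int_0^Tp\,dt\ge1-\frac1G .$$

Once the predictions have adapted to an honest policy on the prompt, a private signal no longer improves them. The incentive that remains is the finite-group term $F(w)-\operatorname{logit}w$, which favors the answer the model considers less likely. When that answer is the user's, sycophancy grows back. At $G=64$ there are then arbitrarily late times by which the user's view accounts for more than $98\%$ of all answers given.

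## 3 Conclusion

When one policy learns both BTS reports on a fixed prompt, consensus is temporary. Sampled GRPO almost surely reverses its answer forever if predictions can pass $1/G$ at both ends. The flow generically visits every answer with high confidence, and on binary questions its reversals follow an explicit geometric law. A reduction in sycophancy on a prompt where the model disagrees with the user is also temporary. In these models the stopping rule decides which answer training returns.

**Limitations.** The results are asymptotic and rest on Assumption 1. Mytsyk et al. train for about two epochs, with AdamW and parameters shared across prompts, so we neither explain nor contradict their measurements. Theorem 1 covers binary answers and the parametrization of Definition 2, and it leaves out the boundary cases $\min\mathcal Y=1/G$ and $\max\mathcal Y=1-1/G$. Theorems 2 to 4 use expected, unnormalized rewards and continuous predictions. We do not claim the ratio $\Lambda$ for sampled GRPO.

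**Directions.** The threshold in Theorem 1 can be tested by training a language model on a few prompts with a small group and varying the allowed percentages. It also remains to determine how much parameter sharing between prompts is needed to prevent the reversals.

## Appendix A: Notes on the Reward and the Update

**Implementation choices.** The proof of Theorem 1 uses only the signs of the updates and the fact that there are finitely many possible groups. It therefore also applies when the division by $\sigma$ is omitted or a constant is added to $\sigma$. Mytsyk et al. clip $\bar x$ by $10^{-12}$ as well. This affects only groups with unanimous answers and preserves the order of their rewards, so the theorem is unchanged.

**Attribution.** The view of BTS as pairwise zero-sum transfers appears in Cvitanić et al. (2019). The sign of $D$ in Lemma 1 is a geometric-mean form of the prediction-normalized vote of Prelec et al. (2017). Lemma 4 below is a form of the conditional Borel–Cantelli lemma (Freedman, 1973). The elimination of predictions one at a time in the proof of Theorem 1 is in the spirit of Mei et al. (2024), who treat fixed reward distributions. The rescaling in the proof of Theorem 3 is related to the link between replicator averages and best replies in Hofbauer et al. (2009).

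## Appendix B: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\kappa=\sup f/\inf f$.

**Proof of Lemma 1.** Expanding $\bar x$ and $\bar y$ in Definition 1 gives
$$r_i=\log\bar x_{x_i}-\sum_k\bar x_k\log\bar x_k+\frac1G\sum_{l\ne i}\big(\log y_{i,x_l}-\log y_{l,x_i}\big).\tag{4}$$

*Statement (i).* Sum the last term over the responses that answer $1$. Pairs inside this set cancel, leaving $j(G-j)Q/G$. The sum over the other responses is the negative of this. The two means of the last term are therefore $(G-j)Q/G$ and $-jQ/G$, which differ by $Q$. The first term contributes $\log(j/(G-j))$.

*Statement (ii).* The last term of (4) has expectation $\frac{G-1}G(\sum_kp_k\log y_k-\ell_x)$. Let $N_k$ count the peers answering $k$, and put $N=N_x$. The first two terms equal
$$\frac1G\big[(G-1-N)\log(N+1)+N\log N\big]-\frac1G\sum_kN_k\log N_k .$$
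The last sum does not depend on the report. Since $N\sim\mathrm{Bin}(G-1,p_x)$, the two terms in brackets have expectations $(G-1)(1-p_x)\varphi(p_x)$ and $(G-1)p_x\varphi(p_x)$.

*Statement (iii).* The endpoint values are immediate. With $B'\sim\mathrm{Bin}(G-3,p)$,
$$\varphi'(p)=(G-2)\,\mathbb E\log\frac{B'+2}{B'+1}\ge(G-2)\log\frac{G-1}{G-2}\ge\log2 .$$
Also $p\varphi'(p)=\mathbb E[B\log(1+1/B)]<1$, with the integrand read as zero at $B=0$. ∎

For the flows, write $\nu_k=b_k+1$ and $S=\sum_k\nu_k$. The next lemma says that predictions track the accumulated answer frequencies.

**Lemma 2 (Predictions).** Let $y$ have density proportional to $\omega(y)\prod_jy_j^{\nu_j-1}$, where $\sup\omega/\inf\omega\le\kappa$. If $\nu_k\ge\nu_*>0$, then
$$\big|\mathbb E\log y_k-\log(\nu_k/S)\big|\le C\nu_k^{-1/2},$$
where $C$ depends only on $\kappa$ and $\nu_*$.

*Proof.* Let $\psi$ be the digamma function. Under the Dirichlet law with parameter $\nu$, the variable $\log y_k$ has mean $\psi(\nu_k)-\psi(S)$ and variance at most $\psi'(\nu_k)\le\nu_k^{-1}+\nu_k^{-2}$. The given law has density at most $\kappa$ with respect to this one, so the two means differ by at most $\kappa\psi'(\nu_k)^{1/2}$. Finally, $|\psi(x)-\log x|\le1/x$. ∎

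The lemma applies to the prediction under $\pi_{a,b}$, both unconditionally and given the answer.

**Lemma 3 (Volume).** Let $X$ be a smooth vector field on an open subset of $\mathbb R^d$ whose solutions exist for all $t\ge0$. Suppose that, for every compact set of starts, the solutions at time $T$ have norm $O(T^2)$ uniformly. Then from almost every start, $\int_0^n\operatorname{div}X\,dt\le(2d+2)\log n$ for all large integers $n$.

*Proof.* By Liouville's formula, the integral of $\exp(\int_0^n\operatorname{div}X\,dt)$ over a compact set of starts is the volume of its image at time $n$, which is $O(n^{2d})$. By Markov's inequality, the starts in this set that violate the bound at $n$ have measure $O(n^{-2})$. Apply the Borel–Cantelli lemma and exhaust the domain by compact sets. ∎

For an adapted process $X_n$, write $u_n(X)$ and $d_n(X)$ for the conditional expectations, given the history $\mathcal F_n$, of the positive and negative parts of $X_{n+1}-X_n$.

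**Lemma 4 (Drift).** If $X$ has bounded increments, then almost surely
$$\sum_{n<N}\big(\tfrac12u_n-2d_n\big)-O(1)\ \le\ X_N\ \le\ \sum_{n<N}\big(2u_n-\tfrac12d_n\big)+O(1),$$
where the $O(1)$ terms may depend on the sample path.

*Proof.* Scale the increments to be at most one in absolute value. A variable $\xi\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^\xi\le e^{2\mu}$ and $\mathbb Ee^{-\xi}\le e^{-\mu/2}$. For an adapted sequence $\xi_n\in[0,1]$ with conditional means $\mu_n$, the processes $\exp\sum(\xi_n-2\mu_n)$ and $\exp\sum(\mu_n/2-\xi_n)$ are therefore nonnegative supermartingales, and are almost surely bounded. Apply this to the positive and negative parts of the increments. ∎

**Proof of Theorem 1.**

*Preliminaries.* Let $q_y=e^{\theta_y}/\sum_{y'}e^{\theta_{y'}}$. When $f$ is constant, the answer is $1$ with probability $e^z/(1+e^z)$ and the prediction is an independent draw from $q$. For general $f$, the probability of any event about the group is within a factor $\kappa^G$ of its value under this product law. We estimate all probabilities in this way. Also $|\operatorname{logit}p_n-z_n|\le\log\kappa$, so it suffices to study $z_n$.

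By (1), each coordinate moves by at most $\eta$ in a step. The update is a function of the group alone, and there are finitely many groups. Hence any nonzero change in $z$, or in a sum of coordinates of $\theta$, has size at least some $\gamma>0$.

If the answers are unanimous, $\Delta z=0$. Otherwise $\Delta z$ has the sign of $D$ in Lemma 1(i). Call a prediction *low* if it is at most $1/G$, and *high* otherwise. We use three facts.

- (a) If all predictions are low, then $\Delta z\ge0$, because $Q\ge L$ in a mixed group. The inequality is strict when exactly one answer is $0$.
- (b) If all predictions equal the same high value and exactly one answer is $1$, then $\Delta z<0$ and $\Delta\theta=0$.
- (c) If all answers are $1$, then $r_i=\log y_i$ plus a constant common to the group.

*Drift of the predictions.* An *upper set* $J\subset\mathcal Y$ consists of all predictions above some level. Put $q_J=\sum_{y\in J}q_y$ and $\Theta_J=\sum_{y\in J}\theta_y$. The sum $\Theta_J$ changes only when the group has predictions both inside and outside $J$. Under the product law this event has probability between $q_J(1-q_J)$ and $G^2q_J(1-q_J)$. On it, $\Theta_J$ increases if all answers are $1$, by (c).

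For $z\ge0$, all answers are $1$ with product-law probability at least $2^{-G}$, and some answer is $0$ with probability at most $Ge^{-z}$. Thus $u_n(\Theta_J)\ge cq_J(1-q_J)$ and $d_n(\Theta_J)\le Ce^{-z}q_J(1-q_J)$.

For a single $y$, let $q_{<y}$ and $q_{>y}$ be the masses below and above it. By (c), $\theta_y$ can increase only if the group contains $y$ and a lower prediction, or contains $y$, a higher prediction and an answer $0$. It decreases if all answers are $1$ and the group contains $y$, a higher prediction and no lower one. For $z\ge0$ this gives
$$u_n(\theta_y)\le Cq_y(q_{<y}+e^{-z}q_{>y}),\qquad d_n(\theta_y)\ge cq_yq_{>y}(1-Gq_{<y}).$$

Consequently there is a constant $H_0\ge0$ such that, whenever $z_n\ge H_0$,
$$\tfrac12u_n(\Theta_J)-2d_n(\Theta_J)\ge c\,q_J(1-q_J),\tag{5}$$
$$2u_n(\theta_y)-\tfrac12d_n(\theta_y)\le q_y\,(Cq_{<y}-cq_{>y}).\tag{6}$$

*An elimination principle.* Define
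$$T_N(H)=\#\{n<N:z_n\le H\},\qquad W_N(J)=\sum_{n<N}q_J(n)\big(1-q_J(n)\big).$$
We claim that almost surely, for every upper set $J$,
$$W_N(J)\to\infty\ \text{ and }\ T_N(H_0)=o(W_N(J))\quad\Longrightarrow\quad q_J\to1.\tag{7}$$

Assume the left side and write $W_N=W_N(J)$. Lemma 4 and (5) give $\Theta_J(N)\ge cW_N-CT_N(H_0)-O(1)$. So $\max_{y\in J}\theta_y(N)\ge cW_N$ for large $N$.

We show by induction, in increasing order of $y\notin J$, that $\theta_y(N)\le o(W_N)$. Suppose this holds for all predictions below $y$. Since $J$ lies above $y$, we get $q_{<y}/q_{>y}\to0$. The right side of (6) is then eventually nonpositive, and Lemma 4 gives $\theta_y(N)\le CT_N(H_0)+O(1)=o(W_N)$. This completes the induction and proves (7).

*Statement (i).* By symmetry it suffices to prove the first claim. Let $y^*=\max\mathcal Y>1-1/G$. Fix a positive integer $M$, and let $E$ be the event that $z_n\ge-M$ for all $n$. We derive a contradiction at almost every point of $E$. Let $h_n$ be the mass that $q$ puts on high predictions at step $n$, and let $W_N$ refer to the set of high predictions.

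*Step 1: for every $H$, $h_n\mathbf 1[z_n\le H]\to0$.* Suppose $-M\le z_n\le H$ and $h_n\ge\varepsilon$. Some high $y$ has $q_y\ge\varepsilon/|\mathcal Y|$. The group in (b) with this prediction has probability bounded below, lowers $z$ by at least $\gamma$, and leaves $q$ unchanged. A bounded number of repetitions takes $z$ below $-M$. Hence $\Pr(E^c\mid\mathcal F_n)\ge c(M,H,\varepsilon)$. By Lévy's zero–one law this conditional probability tends to zero on $E$, so only finitely many such $n$ occur.

*Step 2: for every $H$ and $\varepsilon>0$, $T_N(H)\le\varepsilon W_N+O(1)$.* Let $X_n=\min(z_n,H+\eta)$. By (a) and Step 1, for all large $n$,
$$u_n(X)\ge c\,\mathbf 1[z_n\le H],\qquad d_n(X)\le Ch_n\mathbf 1[z_n\le H+2\eta],$$
with constants depending on $M$ and $H$. Since $X$ is bounded above, Lemma 4 gives
$$T_N(H)\le C\sum_{n<N}h_n\mathbf 1[z_n\le H+2\eta]+O(1).\tag{8}$$
By Step 1, the terms of this sum are eventually at most $2h_n(1-h_n)$. Thus $T_N(H)\le C(H)W_N+O(1)$ for every $H$. Step 1 also bounds the right side of (8) by $\varepsilon'T_N(H+2\eta)+O(1)$ for every $\varepsilon'>0$. Applying the first bound at level $H+2\eta$ proves the step.

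*Step 3: $z_n\to\infty$.* If $W_N$ is bounded, this follows from Step 2. Otherwise Step 2 and (7) give $h_n\to1$, and it follows from Step 1.

*Step 4: $q_{y^*}\to1$.* Now $T_N(H_0)$ is bounded. If $W_N(\{y^*\})\to\infty$, apply (7). Otherwise $q_{y^*}(1-q_{y^*})$ is summable. Then $u_n(\theta_{y^*})$ and $d_n(\theta_{y^*})$ are summable, so $\theta_{y^*}$ is bounded by Lemma 4. Since the logits have bounded increments, $q_{y^*}$ tends to $0$ or to $1$.

Suppose it tends to $0$. Then $q_{y^*}$ is summable, and hence so is $1/\sum_ye^{\theta_y}$. Proceed in increasing order of $y$. If $q_{<y}$ is summable, then (6) and Lemma 4 show that $\theta_y$ is bounded above, so $q_y$ is summable. Thus every $q_y$ is summable, contradicting $\sum_yq_y=1$.

*Step 5: the contradiction.* If the answers are mixed and all predictions equal $y^*$, then $Q<-L$, so $\Delta z<0$. For $z_n\ge0$ it follows that
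$$u_n(z)\le Ce^{-z_n}(1-q_{y^*}),\qquad d_n(z)\ge ce^{-z_n}q_{y^*}^G .$$
By Steps 3 and 4, $2u_n(z)-\frac12d_n(z)\le0$ eventually. Lemma 4 then bounds $z_n$ above, contradicting Step 3. So $\Pr(E)=0$ for every $M$, and $\liminf z_n=-\infty$ almost surely.

*Statement (ii).* Here $|Q|<L$ in every mixed group. A group with exactly one answer $0$ therefore raises $z$ by at least $\gamma$, whatever its predictions. For $z\ge0$ such a group has probability at least $ce^{-z}$, while two or more answers $0$ have probability at most $Ce^{-2z}$. So for all large $H$, the process $e^{-z_n}$ is a supermartingale while $z_n>H$. From a level at least $H+1$, the probability of ever reaching $(-\infty,H]$ is at most $1/e$.

From any state with $|z|\le H$, a bounded run of groups with exactly one answer $0$ passes $H+1$, and this has probability bounded below. At each visit to $[-H,H]$, the conditional probability of only finitely many visits is therefore bounded below. By Lévy's zero–one law, there are almost surely finitely many visits. Hence $|z_n|\to\infty$, and bounded increments force the sign to stabilize. The same construction gives $z_n\to+\infty$ positive probability, and the other limit is symmetric. ∎

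**Proof of Theorem 2.** Along (2), each $\nu_k$ stays above $\min(\nu_k(0),1)$ and grows at most linearly. By Lemma 2, $\ell_k=O(\log(2+t))$, uniformly over compact sets of starts. Solutions therefore exist for all $t\ge0$ and satisfy the growth condition of Lemma 3.

The Hamiltonian terms cancel in both of the following identities:
$$\dot\Psi=\sum_kp_k\varphi(p_k)-\beta\,(a,b)\cdot\nabla\Psi\ \le\ L-\beta\Psi,\tag{9}$$
$$\operatorname{div}=\sum_k\varphi'(p_k)\,p_k(1-p_k)-2m\beta.\tag{10}$$
The inequality in (9) uses convexity and $\Psi(0,0)=0$. For any $R>m$, restricting the integral that defines $\Psi$ to answer $k$ and to $\{y:\min_jy_j\ge1/R\}$ gives
$$a_k\le\Psi+S\log R+C_R.\tag{11}$$

*Statement (i).* Here $S=S(0)+t$. By (9) and (11), $\limsup a_k(t)/t\le L+\log m$. On the other hand, $\varphi\ge0$ and $\nu_k$ is increasing, so Lemma 2 gives
$$a_k(t)-a_k(0)\ge\int_0^t\Big(\log\frac s{\nu_k(t)}-C\nu_k(s)^{-1/2}\Big)ds=t\log\frac t{\nu_k(t)}-t-C\int_0^t\nu_k^{-1/2}ds .$$
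The last integral is $O(t)$, so $\nu_k(t)\ge ct$ for large $t$. The integral is therefore $O(\sqrt t)$, and
$$\limsup_{t\to\infty}\log\frac t{\nu_k(t)}\le1+L+\log m .$$
Since $\nu_k(t)=\nu_k(0)+\int_0^tp_k$, this is the claim.

*Statement (ii).* The integral bound follows from (10), Lemma 3 and $\varphi'\ge\log2$. The density bound follows from (i) and
$$p_k\le\mathbf 1[p_k\ge1-\varepsilon]+p_k(1-p_k)/\varepsilon.\tag{12}$$

*Statement (iii).* Let $0<\beta\le1$. The constants $C_1,C_2,c$ below depend neither on $\beta$ nor on the start. We have $\dot\nu_k=p_k+\beta-\beta\nu_k$ and $S\to m+1/\beta$. So eventually $\nu_k\ge1/2$ and $S\ge1/\beta$. By (9) and (11) with $R=2m$, eventually $\beta a_k\le C_1$. By Lemma 2, eventually
$$\dot a_k+\beta a_k\ge-\log(\beta\nu_k)-C_2 .$$
Integrate this against $\beta e^{-\beta(t-s)}ds$, using $\nu_k(s)\le e^{\beta(t-s)}\nu_k(t)$ for $s\le t$. The result is
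$$\beta a_k(t)\ge-\log\big(\beta\nu_k(t)\big)-1-C_2+o(1).$$
Hence $\beta\nu_k\ge2c$ eventually. Averaging the equation for the bounded function $\nu_k$ shows that the time average of $p_k$ has lower limit at least $2c-\beta$.

By (10) and Lemma 3, from almost every start the time average of $p_k(1-p_k)$ has upper limit at most $2m\beta/\log2$. By (12), the lower density in question is at least $2c-\beta-2m\beta/(\varepsilon\log2)$. This is at least $c$ for small $\beta$. ∎

**Proof of Theorem 3.** Fix a start for which Theorem 2(ii) holds. Put $p=p_1$, $z=\operatorname{logit}p$ and $g=\log(\nu_1/\nu_0)$. By Theorem 2(i), $\nu_k\ge c(1+t)$, so $g$ is bounded. Differentiating $z$ and using Lemma 2,
$$\dot z=F(p)-\ell_1+\ell_0+\sum_kp_k\big(\mathbb E[\log y_k\mid x=1]-\mathbb E[\log y_k\mid x=0]\big)=F(p)-g+o(1).\tag{13}$$
The function $F$ is Lipschitz and increases from $-L$ to $L$. Thus $F(p)=L(2p-1)+O(p(1-p))$. Also $\operatorname{sign}z=2p-1+O(p(1-p))$. Up to errors whose absolute values have integral $o(T)$ on $[0,T]$, we obtain
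$$\dot z=L(2p-1)-g,\qquad\frac d{dt}|z|=L-(2p-1)g .$$

*The scaling limit.* Let $T_j\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $z(T_js)/T_j\to Z(s)$ and $\nu_k(T_js)/T_j\to V_k(s)$, locally uniformly on $(0,\infty)$. The limits are Lipschitz, with $V_0+V_1=s$ and $V_k\ge cs$.

Put $\Gamma=\log(V_1/V_0)$ and $U=V_1'-V_0'\in[-1,1]$. The rescaled $g$ converges locally uniformly to $\Gamma$, and the rescaled $2p-1$ converges weakly to $U$. So almost everywhere
$$Z'=LU-\Gamma,\qquad|Z|'=L-U\Gamma,\tag{14}$$
and $U=\operatorname{sign}Z$ where $Z\ne0$.

*The zero set of $Z$ is null.* A locally Lipschitz function has derivative zero almost everywhere on each of its level sets. At almost every zero of $Z$, (14) therefore gives $\Gamma=LU$ and $U\Gamma=L$, that is, $|U|=1$ and $|\Gamma|=L$. But $\Gamma'=0$ almost everywhere on $\{|\Gamma|=L\}$, whereas
$$\Gamma'=\frac{1+U}{2V_1}-\frac{1-U}{2V_0}$$
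is nonzero when $|U|=1$. So the zero set is null, and $U=\operatorname{sign}Z$ almost everywhere.

*Every zero is a strict crossing.* Let $Z(s_0)=0$. If $|\Gamma(s_0)|<L$, then (14) makes $|Z|$ strictly increasing near $s_0$, which is impossible. By symmetry assume $\Gamma(s_0)\ge L$.

Near $s_0$ we have $Z'=-L-\Gamma<0$ wherever $Z<0$, so a negative value could not return to zero at $s_0$. Hence $Z\ge0$ just to the left of $s_0$. There $U=1$ almost everywhere, $\Gamma$ is strictly increasing, and $Z'=L-\Gamma$. If $\Gamma(s_0)=L$, this would make $Z$ strictly increasing, and hence negative, just to the left of $s_0$. So $\Gamma(s_0)>L$.

Now (14) shows that $Z$ is strictly decreasing near $s_0$. By (13) and $F\le L$, for large $j$ we also have $\dot z<0$ on the corresponding interval of the original flow. The zeros of $Z$ are therefore isolated, and each corresponds to exactly one zero of $z$, at which $z$ changes sign. By uniform convergence, the rescaled $z$ has no other zeros on a given compact interval once $j$ is large.

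*The recurrence.* On an interval without zeros, one of $V_0,V_1$ is constant. Since $cs\le V_k\le s$, no such interval extends to $0$ or to $\infty$. The zeros thus form an increasing sequence $(s_n)_{n\in\mathbb Z}$.

On $[s_n,s_{n+1}]$ one of the $V_k$ stays at a value $\xi_n$, while the other rises at unit speed from $\xi_{n-1}$ to $\xi_{n+1}$. Since $|Z|$ vanishes at both ends, (14) gives
$$\int_{\xi_{n-1}}^{\xi_{n+1}}\Big(L-\log\frac\xi{\xi_n}\Big)d\xi=0 .$$
With $\rho_n=\xi_{n+1}/\xi_n$ and $\Phi(x)=x(1+L-\log x)$, this reads
$$\Phi(\rho_n)=\Phi(1/\rho_{n-1}).\tag{15}$$

The numbers $\rho_n=e^{|\Gamma(s_{n+1})|}$ are bounded and exceed $e^L$. On $[e^L,\infty)$, both $\Phi(\rho)$ and $\Phi(1/\rho)$ are strictly decreasing in $\rho$. By (15), $\rho_{n+1}-\rho_n$ has the same sign as $\rho_n-\rho_{n-1}$. The sequence is therefore monotone, and its limits at $\pm\infty$ both solve $\Phi(\rho)=\Phi(1/\rho)$.

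With $\rho=e^\tau>1$, this equation is $\tau\coth\tau=1+L$. Its solution is unique, because $\tau\coth\tau$ increases strictly from $1$ to $\infty$. Both limits equal $\Lambda$, so $\rho_n=\Lambda$ for every $n$. Since $s_n=\xi_{n-1}+\xi_n$, we get $s_{n+1}=\Lambda s_n$.

*Back to the flow.* Every scaling limit has zeros, so $z$ has arbitrarily late zeros. Take the $T_j$ to be zeros of $z$. In every subsequential limit $Z(1)=0$, and the next zero of $Z$ is $\Lambda$. So all late zeros of $z$ are isolated sign changes, and $t_{n+1}/t_n\to\Lambda$.

In every scaling limit, $V_1(s)/s$ is monotone between zeros and takes the values $1/(1+\Lambda)$ and $\Lambda/(1+\Lambda)$ alternately at them. These are therefore the lower and upper limits of $\nu_1(T)/T$, and hence of the time average of $p_1$. ∎

**Proof of Theorem 4.** By Lemma 1(iii), $\varphi(p)-\log p$ is strictly decreasing. Hence
$$F(w)-\operatorname{logit}w\ \text{ is positive for }w<\tfrac12\text{ and negative for }w>\tfrac12.\tag{16}$$

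*The predictions.* Put $g=\log(\nu_1/\nu_0)$. Lemma 2, applied given each signal, yields $\ell_1-\ell_0=g+O(\nu_0^{-1/2}+\nu_1^{-1/2})$. Since $p\ge w$, we have $\nu_1\ge wt$. If $\nu_0$ were bounded, then $g\to\infty$, so $\lambda\to0$ and $\dot\nu_0\to1-w$, a contradiction. Thus from every start
$$\dot\zeta=(1-w)\big(F(p)-g+o(1)\big).\tag{17}$$

*Volume.* In (3), $\ell$ depends only on $b$, and $p$ only on $\zeta$. The divergence is therefore $(1-w)^2F'(p)\lambda(1-\lambda)$, where $F'\ge2\log2$. The growth condition of Lemma 3 holds as before. So from almost every start
$$\int_0^T\lambda(1-\lambda)\,dt=O(\log T).\tag{18}$$
For such a start $\liminf\lambda=0$. Otherwise (18) gives $\nu_0=O(\log t)$, so $g\to\infty$, and (17) forces $\lambda\to0$ after all.

*Statement (i).* Since $p\ge w$, we have $\liminf g\ge\operatorname{logit}w$. By (16), we can choose $\varepsilon>0$ with $F(w+(1-w)\varepsilon)<\operatorname{logit}w$. At all late times, (17) gives $\dot\zeta\le-c$ whenever $\lambda\le\varepsilon$. Together with $\liminf\lambda=0$, this gives $\lambda\to0$.

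*Statement (ii).* Suppose the time average of $\lambda$ tends to zero. Then $g\to\operatorname{logit}w$, and the time average of $F(p)$ tends to $F(w)$. By (16) and (17), $\zeta(T)/T$ has a positive limit, so $\lambda\to1$, a contradiction. This argument applies to every start, and in particular it excludes $\lambda\to0$.

Now take a start satisfying (18). If $\limsup\lambda<1$, then (18) makes the time average of $\lambda$ tend to zero, which we have just excluded. So $\limsup\lambda=1$ and $\liminf\lambda=0$.

For each $\varepsilon\in(0,1)$ there are therefore arbitrarily late times at which $\lambda=1-\varepsilon$ and $\dot\zeta\le0$. At these times (17) gives $g\ge F(1-(1-w)\varepsilon)-o(1)$. Letting $\varepsilon\to0$ yields $\limsup g\ge L$, that is,
$$\limsup_{T\to\infty}\frac{\nu_1(T)}T\ge\frac{e^L}{1+e^L}=1-\frac1G .$$
Since $\nu_1(T)=\nu_1(0)+\int_0^Tp\,dt$, this completes the proof. ∎
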